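# Sharper Competitive Ratios for Online Dynamic B-Matching

Claude

*Autonomous unpublished manuscript*

### With a Separation from Randomized Paging

## Abstract

In online dynamic $b$-matching, an algorithm maintains at most $b$ reconfigurable links per node and pays for routing and for reconfiguration. Let $\lambda$ be the largest routing cost divided by the cost of adding and removing a link. The known competitive ratios are $O((1+\lambda)b)$ for deterministic and $O((1+\lambda)\log b)$ for randomized algorithms. We study their leading constants.

We give a deterministic $(2b+1+\lambda b)$-competitive algorithm and a lower bound of $2b+1$ on every network with at least $b+2$ nodes. Against an oblivious adversary, we achieve the ratio $(1+\lambda)(7/4+o(1))\ln b$ and prove a lower bound of $(4/3-o(1))\ln b$ on every network with at least $2b+2$ nodes. Both randomized constants carry over to connection caching. Thus, caching links is strictly harder than paging, although the factor 2 lost by the standard reduction can be beaten. Finally, suppose that the optimum has $s$ fewer links per node, where $s\to\infty$ and $s=o(b)$. Then the optimal randomized ratio is $(1+\lambda)(1+o(1))\ln(b/s)$ on networks with equal distances and at least $2b+2$ nodes.

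**Keywords:** online algorithms, competitive analysis, $b$-matching, connection caching, reconfigurable networks

## 1. Introduction

### 1.1 Motivation: The Price of Caching Links

Optical switches let a datacenter connect two racks directly while they exchange heavy traffic. A rack has few optical ports and reconfiguration is expensive, so the operator must decide which links to keep without knowing the future demand.

Bienkowski, Fuchssteiner, Marcinkowski and Schmid [4] formalized this task as online dynamic $b$-matching. Their deterministic algorithm has the stated ratio $12(b+1)(1+\ell_{\max}/\alpha)$, and their lower bound is $b$. Bienkowski, Fuchssteiner and Schmid [5] later showed that randomization reduces the dependence on $b$ to $\Theta(\log b)$. Their reductions, which were not tuned for constants, give $224(1+\ell_{\max}/\alpha)H_b$, where $H_b$ is the $b$-th harmonic number. They leave tight non-asymptotic bounds open.

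These orders of growth are the same as for paging. They do not reveal the cost of the feature that sets the problem apart: a link occupies a port at *both* endpoints.

### 1.2 Problem in a Nutshell

We use the model of [4].

**Input.** A fixed network on a node set $V$ defines a distance $\ell_e>0$ for each pair $e$ in the set $V^2$ of unordered node pairs. The network is *uniform* if all distances are equal. We write $E_v$ for the set of pairs containing $v$. Requests $\tau\in V^2$ arrive one at a time.

**Output and Objective.** The algorithm maintains an initially empty set $M\subseteq V^2$ of *matching edges* with $|M\cap E_v|\le b$ for every $v$, and minimizes its total cost.

**Costs.** A request $\tau$ is free if $\tau\in M$ and costs $\ell_\tau$ otherwise. After serving it, the algorithm may add or remove matching edges at cost $\alpha$ each. We divide all costs by $2\alpha$ and set
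$$\lambda_e=\frac{\ell_e}{2\alpha},\qquad \lambda=\max_e\lambda_e,\qquad \lambda_{\min}=\min_e\lambda_e .$$
The letter $C$ denotes quantities that do not depend on the request sequence. The numbers of additions and removals differ by at most $|V^2|$. Up to such a term, we may therefore charge $\theta$ per addition and $1-\theta$ per removal, for any fixed $\theta\in[0,1]$.

**Online algorithms.** An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{OPT}+C$ on every fixed request sequence, where $\mathrm{OPT}$ is the optimal offline cost. In $(b,a)$-matching [5], the offline solution is limited to degree $a\le b$. Unless stated otherwise, $a=b$. Constants hidden in $O(\cdot)$ are absolute.

### 1.3 Our Contributions

- **Deterministic algorithms (Theorems 1 and 4).** On every network with at least $b+2$ nodes, the optimal ratio lies between $2b+1$ and $2b+1+\lambda b$. This settles the regime $\lambda\to0$ that motivates [4]. If the network is also uniform, we determine the ratio up to a factor $1+1/b$ for every $\lambda$, and it is exactly $2b+1$ when $1/\lambda$ is an integer.
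- **A randomized algorithm (Theorem 2).** For $b\ge3$, we achieve $(1+\lambda)(\frac74\ln b+O(\ln\ln b))$ on every network.
- **A separation from paging (Theorem 5).** On every network with at least $2b+2$ nodes, the randomized ratio is at least $(1+\min\{\lambda_{\min},2\})(\frac43-o(1))\ln b$. The constants $4/3$ and $7/4$ also hold for connection caching (Corollary 1), where the best bounds we know of were $H_b$ and $2H_b$.
- **Spare ports (Theorems 3 and 6).** Let $s=b-a\to\infty$ with $s=o(b)$. We achieve $(1+\lambda)(1+o(1))\ln(b/s)$, which is optimal on uniform networks with at least $2b+2$ nodes.

### 1.4 Challenges, Technical Novelty, Scope

Running a separate cache at each node loses a factor of two, because the optimum's cost on a pair is counted at both endpoints. A deterministic algorithm avoids this loss by letting the endpoints share one credit per pair, as in [1, 13]. To reach $2b+1$, we also let a pair wait outside the matching while its further requests pay for clearing its ports.

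Randomized algorithms cannot avoid the loss entirely. The optimum can relieve two overloaded nodes by dropping their common link, but an online algorithm that does so must make two evictions when this link is requested.

Our main algorithmic idea recovers part of the loss. The endpoints keep separate credits but use the same random number for their common pair, so they often evict it together. We spend the resulting savings on speeding up the endpoint whose credit lags behind.

We do not close the gap between $4/3$ and $7/4$. The paper concerns competitive ratios only, and contains neither running-time bounds nor simulations.

### 1.5 Organization

Section 2 presents the deterministic algorithm. Section 3 presents the main randomized algorithm, and Section 4 treats spare ports. Lower bounds follow in Section 5, related work in Section 6, and open questions in Section 7.

## 2. Algorithm CMA

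Our credit matching algorithm CMA turns routing payments into credit. Pairs that compete for the ports of a node lose credit together, as in Young's Landlord algorithm [19]. The optimum cannot hold all of these pairs, so each such loss certifies part of its cost.

### 2.1 Algorithm Definition

Each pair $e$ has a credit $c_e\in[0,1]$, initially zero. A node is *full* if it has $b$ matching edges. Requests to matching edges are ignored.

```
Request τ ∉ M arrives:
1   r ← λ_τ;  Deposit
2   while r > 0 and τ has a full endpoint w:
3       δ ← min(r, min{c_e : e ∈ M ∩ E_w})
4       lower by δ the credits of all pairs in (M ∩ E_w) ∪ {τ}
5       remove from M all edges of credit 0
6       Deposit
7   for each pair e ∉ M, starting with τ:
8       if c_e = 1 and e has no full endpoint: add e to M

Routine Deposit:
    d ← min(r, 1 − c_τ);  c_τ ← c_τ + d;  r ← r − d
```

### 2.2 Maintaining Invariants

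Lines 5 and 7–8 maintain the degree bound and two invariants.

**Credit invariant:** Every matching edge has positive credit.

**Waiting invariant:** Between requests, every pair outside $M$ with credit 1 has a full endpoint.

If $r>0$ after a deposit, then $c_\tau=1$. Hence Line 4 creates no negative credit, and Line 6 lowers $r$ by $\delta$. Each iteration exhausts $r$ or removes an edge, so the loop terminates. If it ends with $r>0$, then Line 8 adds $\tau$.

### 2.3 Drain Events

All our upper bounds use the following accounting. A *credit process* keeps values $c_e\in[0,1]$, initially zero, and changes them in two ways.

- While handling a request $\tau$, it may *deposit* a total of at most $\lambda_\tau$ into $c_\tau$.
- It may *drain* a set $T\subseteq E_v$ with $|T|>a$, lowering each credit in $T$ by the same amount $\delta$. The *value* of this drain is $(|T|-a)\delta$.

**Lemma 1.** *In any credit process, the total value of the drains is at most $\mathrm{OPT}$.*

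*Proof.* Let $M^*$ be the current matching of the optimum, and let $\Psi=\sum_{e\notin M^*}c_e$. Deposits raise $\Psi$ only when the optimum pays for the request, and by no more than it pays. An addition to $M^*$ does not raise $\Psi$, and a removal raises it by at most 1. The number of removals is at most the reconfiguration cost, as $M^*$ starts empty. So the total increase of $\Psi$ is at most $\mathrm{OPT}$.

A drain lowers $\Psi$ by at least its value, because $|T\cap M^*|\le a$. The lemma follows since $\Psi$ starts at zero and stays nonnegative. ∎

### 2.4 Competitive Ratio of CMA

To describe the exact dependence on the distances, let
$$f(x)=\min_{m\in\{1,2,\dots\}}\frac{1+mx}{\min\{1,mx\}} .$$
In particular, $f(x)=2$ if $1/x$ is an integer, and $f(x)=1+x$ if $x\ge1$.

**Theorem 1.**

1. *CMA is $(2b+1+\lambda b)$-competitive.*
2. *If the network is uniform and $1/\lambda$ is an integer, CMA is $(2b+1)$-competitive.*
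3. *A deterministic variant of CMA is $(b+1)\max_e f(\lambda_e)$-competitive.*

*Proof.* Let $Y$ be the sum of the amounts $\delta$ in Line 4. By Lemma 1, $Y\le\mathrm{OPT}$. Each drain involves $b+1$ pairs, so the deposits total at most $(b+1)Y+C$.

An edge enters $M$ with credit 1 and leaves with credit 0, and drains take exactly $bY$ from matching edges. Hence there are at most $bY$ removals and $bY+C$ additions. A routing payment is deposited in full unless the loop ends with $r>0$. In that case the remainder is at most $\lambda$ and an addition follows. The total cost is thus at most $(b+1)Y+(1+\lambda)bY+C$, which proves part 1.

In part 2, all credits are multiples of $\lambda$, by induction. If $c_\tau<1$ on arrival, Line 1 deposits the whole payment. Otherwise, the two invariants show that the loop is entered with $\delta=\lambda$, and Line 6 deposits it. No remainder occurs, so the cost is at most $(2b+1)Y+C$.

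For part 3, let $m_e$ attain the minimum in $f(\lambda_e)$, and let $\kappa_e=\min\{1,m_e\lambda_e\}$. Each paid request to $e$ deposits $\kappa_e/m_e\le\lambda_e$. After each group of $m_e$ such requests, the variant repeats the following step while $c_e>0$ and $e$ has a full endpoint $w$: it drains $(M\cap E_w)\cup\{e\}$ by the smallest credit in this set and removes the edges of credit zero. If $c_e$ remains positive, it adds $e$.

Every group starts with $c_e=0$, so this is a credit process. A complete group deposits $\kappa_e$ and costs at most $m_e\lambda_e+1=f(\lambda_e)\kappa_e$. The deposits again total at most $(b+1)\mathrm{OPT}+C$. ∎

## 3. Algorithm TWIN

Our randomized algorithms update credits deterministically. Randomness is used only to turn the credits into a matching, and we describe this step first.

### 3.1 From Credits to Matchings

Fix $\eta\in(0,1]$ and let $L=\ln(1+1/\eta)$. As in [2], a credit $c\in[0,1]$ has the *weight*
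$$p(c)=\eta\,\bigl(\exp(L(1-c))-1\bigr).$$
Thus $p(0)=1$, $p(1)=0$ and $-p'(c)=L(p(c)+\eta)$.

Each node $v$ keeps a credit $c_{v,e}$ for every $e\in E_v$, initially zero, with weight $p_{v,e}$. At the start, we draw independent uniform numbers $U_e\in(0,1)$, **one per pair**. The *key* of $e$ at $v$ is $K_{v,e}=U_e/p_{v,e}$, and $e$ is *live* at $v$ if this key exceeds 1. A pair of credit zero is never live.

The *selection* $S_v$ consists of the $b$ live pairs with the largest keys at $v$, or of all live pairs if there are fewer. The matching $M$ consists of the pairs selected at both endpoints. Finite keys are almost surely distinct, and no node will have more than $b$ infinite keys.

We use two kinds of *thresholds*, where a missing key counts as zero:
$$\Theta_v=\max\{1,\ (b+1)\text{-st largest key at }v\},$$
$$\Theta_{v,e}=\max\{1,\ b\text{-th largest key at }v\text{ among }E_v\setminus\{e\}\}.$$
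Note that $\Theta_{v,e}\ge\Theta_v$, and that $e\in S_v$ exactly when $U_e>p_{v,e}\Theta_{v,e}$. For $e=\{u,v\}$, the variables $U_e$, $\Theta_{u,e}$ and $\Theta_{v,e}$ are independent, because they depend on disjoint sets of pairs. Hence
$$x_{v,e}:=\Pr[e\notin S_v]=\mathbb E\min\{1,p_{v,e}\Theta_{v,e}\}=p_{v,e}D_{v,e},$$
where $D_{v,e}:=\mathbb E\min\{\Theta_{v,e},1/p_{v,e}\}$. As a function of $p_{v,e}$, the probability $x_{v,e}$ is concave and has slope at most $D_{v,e}$.

Thresholds have the property called "new better than used" in reliability theory [3]. We include a proof.

**Lemma 2.** *Let $X$ and $X'$ be distributed as thresholds, and let $z>0$.*

1. $\mathbb E(X-z)^+\le\Pr[X>z]\cdot\mathbb EX$.
2. *If $\Pr[X\le z]>0$, then $\mathbb EX\le\mathbb E\min\{X,z\}/\Pr[X\le z]$. In particular, $\Pr[X=1]\le1/\mathbb EX$.*
3. *If $X,X'$ are independent and have finite means, then $\mathbb E\min\{X,X'\}\ge\frac12\min\{\mathbb EX,\mathbb EX'\}$.*

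*Proof.* We first show that, for $y\ge0$,
$$\Pr[X>y+z]\le\Pr[X>y]\cdot\Pr[X>z].\tag{1}$$
If $y+z<1$, all three probabilities equal 1. Otherwise, $X>y+z$ says that at least $i$ keys from a fixed family exceed $y+z$, where $i\in\{b,b+1\}$. A key of weight $p$ does so with probability
$$(1-p(y+z))^+\le(1-py)^+(1-pz)^+ .$$
Take two independent copies of the family. The right-hand side is the probability that this key exceeds $y$ in the first copy and $z$ in the second. If this happens for $i$ keys, the two thresholds exceed $y$ and $z$, respectively. Since different keys are independent, (1) follows.

Integrating (1) over $y$ gives part 1. For part 2, integrate $\Pr[X>mz+y]\le\Pr[X>z]^m\Pr[X>y]$ over $y\in[0,z]$ and sum over $m\ge0$. Finally, part 1 gives
$$\mathbb E|X-X'|\le\Pr[X>X']\,\mathbb EX+\Pr[X'>X]\,\mathbb EX'\le\max\{\mathbb EX,\mathbb EX'\}.$$
Part 3 follows from $2\min\{X,X'\}=X+X'-|X-X'|$. ∎

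### 3.2 Algorithm Definition

Let $b\ge3$ and set
$$\varepsilon=\min\{1/10,\,1/\ln b\},\qquad B=1/\varepsilon,\qquad \eta=\varepsilon^4/(b+1).$$
Let $\gamma$ be the credit of weight $\varepsilon^3$. Then
$$L=\ln b+O(\ln\ln b),\qquad \varepsilon L=O(1),\qquad \gamma L\le3\ln(1/\varepsilon)=O(\ln\ln b).\tag{2}$$

TWIN handles every request $\tau=\{u,v\}$, paid or not, by the following continuous process.

**Deposit.** Raise $c_{u,\tau}$ and $c_{v,\tau}$ at speed 1 for a total time of $\lambda_\tau/2$. A credit is not raised beyond 1. Whenever $\mathbb E\Theta_w$ reaches $B+1$ at an endpoint $w$, pause the deposit and drain at $w$.

**Drain at $w$.** Lower all positive credits at $w$ until $\mathbb E\Theta_w=B$. A pair $e=\{w,w'\}$ is *fast* while
$$c_{w,e}>\max\{c_{w',e},\gamma\}.$$
Credits of fast pairs fall at speed $4/3$, and the other positive credits at speed 1.

At the end, TWIN recomputes $M$. The expectations are over the numbers $U_e$, so the credits do not depend on the values drawn.

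### 3.3 Maintaining Invariants

Let $p^*$ be the $(b+1)$-st smallest weight at $w$. (If there is none, then $\Theta_w=1$ always.) We have $\min_eU_e/p^*\le\Theta_w\le1/p^*$. Hence $\mathbb E\Theta_w$ is a continuous function of the credits at $w$, with values in $[1,\infty]$. It is nondecreasing, and it equals 1 when at most $b$ credits are positive. So every drain ends. The level sets for $B$ and $B+1$ are disjoint and compact, so a request causes finitely many drains.

Call a node *tight* from the start of its first drain onwards. The following invariants hold.

**Threshold invariant:** Every node has $\mathbb E\Theta_v\le B+1$, and every tight node has $\mathbb E\Theta_v\ge B$.

**Fast pair invariant:** Both endpoints of a fast pair are tight.

The second holds because both endpoints receive the same deposits. A node that has never drained cannot have the smaller credit.

The next lemma describes pairs of small weight. Its last part measures the gain from using the same number $U_e$ at both endpoints. Let
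$$B^+=\frac{(1+\varepsilon)B}{(1-\varepsilon)(1-2\varepsilon)}=(1+O(\varepsilon))B,$$
and note that $B^+\le2B$.

**Lemma 3.** *Let $e=\{u,v\}$, and suppose that $\mathbb E\Theta_v\le B+1$ and $p_{v,e}\le\varepsilon^3$.*

1. $D_{v,e}\le\mathbb E\Theta_{v,e}\le B^+$.
2. *If $v$ is tight, then $D_{v,e}\ge B/2$.*
3. *If $u$ and $v$ are tight, then*
$$\mathbb E\bigl[\min\{\Theta_{u,e},\Theta_{v,e}\}\cdot\mathbf 1\{p_{v,e}\Theta_{v,e}<1\}\bigr]\ge(1-\varepsilon)B/2 .$$

*Proof.* Let $z=\varepsilon^{-2}$ and $y\le z$. If $\Theta_{v,e}>y$ and $K_{v,e}>y$, then $\Theta_v>y$. Therefore $\Pr[\Theta_v>y]\ge(1-\varepsilon)\Pr[\Theta_{v,e}>y]$. Integration gives $\mathbb E\min\{\Theta_{v,e},z\}\le(1+\varepsilon)B/(1-\varepsilon)$. By Markov's inequality, $\Pr[\Theta_{v,e}>z]\le2\varepsilon$, and part 1 follows from Lemma 2(2).

For part 2, Lemma 2(1) and Markov's inequality give
$$D_{v,e}\ge\mathbb E\min\{\Theta_v,\varepsilon^{-3}\}\ge B\bigl(1-(B+1)\varepsilon^3\bigr)\ge B/2 .$$

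For part 3, recall that $\Theta_{u,e}$ is independent of $\Theta_{v,e}$ and dominates $\Theta_u$. Replacing it by an independent copy $X$ of $\Theta_u$ can only lower the expectation. By Lemma 2(3), $\mathbb E\min\{X,\Theta_{v,e}\}\ge B/2$. The event $p_{v,e}\Theta_{v,e}\ge1$ is independent of $X$ and has probability at most $\varepsilon^3B^+\le2\varepsilon^2$. It therefore contributes at most $2\varepsilon^2(B+1)\le\varepsilon B/2$. ∎

Since $D_{v,e}\le1/p_{v,e}$, part 1 shows that $D_{v,e}\le\varepsilon^{-3}$ for pairs of *any* weight, provided that $\mathbb E\Theta_v\le B+1$.

### 3.4 Drains and Deposits

During a drain at $w$, let $k$ be the current number of positive credits at $w$. As $\mathbb E\Theta_w>1$, we have $k>b$. Integrating over the duration of all drains, define
$$Y=\int(k-b)\,dt,\qquad Z=\int\sum_{e\text{ fast}}L(p_{w,e}+\eta)\,dt,\qquad W=\varepsilon LY+\tfrac13B^+Z .$$
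The weights of fast pairs grow by $\frac43Z$ in total.

**Lemma 4.** $Y\le\frac{7+\gamma}{4}\,\mathrm{OPT}$.

*Proof.* For $e=\{u,v\}$, combine the two credits into
$$c_e=\frac4{7+\gamma}\Bigl(c_{u,e}+c_{v,e}-\tfrac14\bigl(\max\{c_{u,e},c_{v,e}\}-\gamma\bigr)^+\Bigr)\in[0,1].$$
A request $\tau$ deposits at most $\lambda_\tau$ into $c_\tau$. In a drain, the expression in the outer parentheses falls at speed $\frac34\cdot\frac43=1$ for a fast pair, and at speed 1 for each of the other drained pairs. So the values $c_e$ form a credit process whose drains have total value $4Y/(7+\gamma)$. Apply Lemma 1. ∎

To bound the online cost, we use the potential
$$Q=\sum_v\mathbb E\sum_{e\in E_v\setminus S_v}\ln K_{v,e}.$$
An unselected key lies between $U_e$ and $\Theta_v$, so $|Q|\le C$. Among all sets of at most $b$ pairs, $S_v$ minimizes the inner sum. That sum is thus a minimum of functions affine in the variables $\ln(1/p_{v,e})$, and its derivative in such a variable is $\mathbf 1\{e\notin S_v\}$. Consequently,
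$$\frac{\partial Q}{\partial p_{v,e}}=-D_{v,e}.\tag{3}$$
Let $G$ be the total increase of $Q$ during deposits.

We count additions as if $M$ were also recomputed at intermediate points of the process, including the end of every uninterrupted deposit. This can only increase their number.

**Lemma 5.** *The expected number of additions during drains is at most $W$. Moreover,*
$$G\le\frac{LY}{1-\varepsilon}+W+C\qquad\text{and}\qquad BZ\le3LY .$$

*Proof.* Consider a drain at $w$ and omit the index $w$. Sums range over the $k$ pairs of positive credit. Let $j=k-b\ge1$. Then $k\le(b+1)j$, so $k\eta\le\varepsilon^4j$. The weights grow at the rates
$$\frac{dp_e}{dt}=Lp_e+g_e,\qquad\text{where } g_e=L\eta+\tfrac13L(p_e+\eta)\cdot\mathbf 1\{e\text{ is fast}\}.$$
A fast pair has weight below $\varepsilon^3$. Let $\bar D_e=B^+$ for fast pairs and $\bar D_e=\varepsilon^{-3}$ for the others. By Lemma 3, $D_e\le\bar D_e\le\varepsilon^{-3}$. Over all drains,
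$$\int\sum_e\bar D_e\,g_e\,dt\le\varepsilon LY+\tfrac13B^+Z=W.\tag{4}$$

*Additions.* Split the drain into stretches in which the sets of positive and of fast credits do not change. Within a stretch $t\in[0,\delta]$, the derivative of $\exp(-Lt)p_e$ lies in $[0,g_e]$. So the final weights can also be reached in two steps. First, raise the weights one at a time, each by at most $\int_0^\delta g_e\,dt$. Second, multiply all $k$ weights by $\exp(L\delta)$.

The second step lowers the keys and preserves their order, so no pair enters $S_w$. In the first step, raising $p_e$ by $\Delta$ lets at most one pair enter $S_w$, and only if $e$ leaves it. This has probability at most $\bar D_e\Delta$. Indeed, weights only grow, so $\mathbb E\Theta_w\le B+1$ throughout, and fast weights stay at most $\varepsilon^3$. Every addition to $M$ during the drain needs an entry into $S_w$, so (4) proves the first claim.

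*Potential.* Let $J$ be the number of the $k$ pairs that are not live. Exactly $\max\{J,j\}$ of the $k$ pairs are unselected. The event $J\ge j$ is the event $\Theta_w=1$, which has probability at most $1/B=\varepsilon$ by Lemma 2(2).

Reveal the pairs one by one. After any multiple of $j$ non-live pairs has been found, the probability of finding $j$ more is at most $\Pr[J\ge j]$. Hence $\Pr[J\ge mj]\le\varepsilon^m$, and
$$\sum_ex_e=\mathbb E\max\{J,j\}\le j+j\sum_{m\ge1}\varepsilon^m=\frac j{1-\varepsilon}.\tag{5}$$
By (3), $Q$ falls at the rate $L\sum_ex_e+\sum_eD_eg_e$. Since $Q$ is bounded, (4) and (5) give the bound on $G$.

Finally, Lemma 3(2) gives $Bp_e\le2x_e$ for fast pairs. Thus
$$\sum_{e\text{ fast}}B(p_e+\eta)\le\frac{2j}{1-\varepsilon}+\varepsilon^3j\le3j,$$
and integration yields $BZ\le3LY$. ∎

Fast pairs thus cost about $BZ/3$ twice, once in drains and once through $G$. The shared random numbers pay for both.

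**Lemma 6.** *The expected number of additions during deposits is at most $G-\frac23(1-\varepsilon)BZ+C$.*

*Proof.* During a deposit to $e=\{u,v\}$, only the keys of $e$ change, and they grow. So only $e$ can enter $M$, and it cannot leave. The expected number of additions is therefore the decrease of
$$\Pr[e\notin M]=x_{u,e}+x_{v,e}-\omega_e,$$
where
$$\omega_e=\mathbb E\min\{1,\ p_{u,e}\Theta_{u,e},\ p_{v,e}\Theta_{v,e}\}$$
is the probability that neither endpoint selects $e$. By (3) and the bound on the slope of $x_{v,e}$, the first two terms decrease by at most $G$ over all deposits. The term $\omega_e$ never increases during a deposit to $e$, and we now bound its decrease from below.

Let $h_e=\min\{p_{u,e},p_{v,e},\varepsilon^3\}$. Suppose that both endpoints are tight and that $h_e$ is decreasing, say $h_e=p_{v,e}$. A positive weight $p$ falls at the rate $L(p+\eta)$, so both weights fall at least as fast as $h_e$. The two thresholds do not change. On the event $p_{v,e}\Theta_{v,e}<1$, the minimum defining $\omega_e$ therefore falls at least $\min\{\Theta_{u,e},\Theta_{v,e}\}$ times as fast as $h_e$. By Lemma 3(3), $\omega_e$ falls at least $(1-\varepsilon)B/2$ times as fast as $h_e$.

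While $e$ is fast at $w$, we have $h_e=p_{w,e}$, and both endpoints are tight. So the values $h_e$ grow by at least $\frac43Z$ in total after their endpoints have become tight. Each $h_e$ is bounded and falls only during deposits to $e$. Their total decrease in these periods is thus at least $\frac43Z-C$. Multiplying by $(1-\varepsilon)B/2$ completes the proof. ∎

### 3.5 Competitive Ratio of TWIN

**Theorem 2.** *For $b\ge3$, TWIN is $(1+\lambda)\bigl(\frac74\ln b+O(\ln\ln b)\bigr)$-competitive.*

*Proof.* Let $A$ be the expected number of additions. By Lemmas 5 and 6,
$$A\le\frac{LY}{1-\varepsilon}+2\varepsilon LY+\tfrac23\bigl(B^+-(1-\varepsilon)B\bigr)Z+C\le(1+O(\varepsilon))LY+C,\tag{6}$$
where the last step uses $BZ\le3LY$. Similarly, $G\le O(LY)+C$.

It remains to bound the routing cost. Let $\pi$ be the probability that a request $\tau=\{u,v\}$ is outside $M$ on arrival. Let $A'$ and $G'$ be the contributions of this request to $A$ and $G$.

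At every moment of its deposit, $\Pr[\tau\notin M]\ge\pi-A'$. By (3), $Q$ grows at a rate of at least $L(x_{u,\tau}+x_{v,\tau})\ge L\Pr[\tau\notin M]$. This remains true when a credit has reached 1, since the corresponding $x$ is then zero. The deposit lasts $\lambda_\tau/2$, so $G'\ge L\lambda_\tau(\pi-A')/2$. Rearranging gives
$$\lambda_\tau\pi\le\lambda A'+2G'/L .$$

The total expected cost is thus at most
$$(1+\lambda)A+2G/L+C\le(1+\lambda)(L+O(1))\,Y+C .$$
The theorem follows from Lemma 4 and (2). ∎

## 4. Algorithm JOINT

With spare ports, the algorithm can keep the number of live pairs below $b$ most of the time. The two endpoints then rarely disagree, and one credit per pair suffices.

### 4.1 Algorithm Definition

Let $s=b-a$ with $2\le s\le b/3$. Set $R=b/s$ and $\eta=1/(R\ln R)$. JOINT uses the construction of Section 3.1, with a common credit $c_e$ and weight $p_e$ at both endpoints. Let $N_v$ be the number of live pairs at $v$.

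On a request $\tau$, JOINT sets $c_\tau\gets\min\{1,c_\tau+\lambda_\tau\}$. Then, at each endpoint $w$, it lowers all positive credits in $E_w$ at speed 1 while $\Pr[N_w\ge b]>1/s$. Finally, it recomputes $M$.

A drain involves $k\ge b>a$ pairs, so this is a credit process. Drains only raise weights, so between requests every node satisfies
$$\Pr[N_v\ge b]\le1/s.\tag{7}$$

### 4.2 Competitive Ratio of JOINT

**Theorem 3.** *For $2\le s\le b/3$, the competitive ratio of JOINT for $(b,b-s)$-matching is at most*
$$(1+\lambda)\Bigl(1+O\Bigl(\frac{\ln s}{s}\Bigr)\Bigr)\bigl(\ln R+\ln\ln R+O(1)\bigr).$$

*Proof.* Consider a drain of $k$ pairs of total weight $\mu$, and let $J$ of them be non-live. Then $J$ is a sum of independent indicators with mean $\mu$. For $y=(\ln s)/s$, Markov's inequality applied to $\exp(-yJ)$ gives
$$1/s\le\Pr[J\le k-b]\le\exp\bigl(y(k-b)-\mu(1-\exp(-y))\bigr).$$
As $y(k-b)+\ln s=y(k-a)$ and $1-\exp(-y)\ge y/(1+y)$, we get $\mu\le(1+y)(k-a)$. Also, $k\le R(k-a)$. The total weight grows at the rate $L(\mu+\eta k)$. By Lemma 1, its total increase $P$ satisfies
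$$P\le L\,(1+y+1/\ln R)\,\mathrm{OPT}.$$
Its total decrease is at most $P+C$.

*Reconfiguration.* Under (7), $\Pr[\Theta_{v,e}>1]\le1/s$. Lemma 2(2) then gives $\mathbb E\Theta_{v,e}\le1+2/s$, and hence $\mathbb E[\Theta_{v,e}\mathbf 1\{\Theta_{v,e}>1\}]\le3/s$.

Pass from the weights before a request to those after it one pair at a time, making all increases first. Every intermediate weight vector dominates the first or the last one, so it satisfies (7).

Suppose that $p_e$ changes from $p$ to $p'$. At an endpoint $w$ with $\Theta_{w,e}=1$, only the status of $e$ can change, and only if $U_e$ lies between $p$ and $p'$. If $\Theta_{w,e}>1$, at most two pairs change status, and only if $U_e$ lies between $p\Theta_{w,e}$ and $p'\Theta_{w,e}$. The expected number of changes to $M$ is thus at most $(1+12/s)|p-p'|$. Each costs $1/2$, for a total of at most $(1+12/s)P+C$.

*Routing.* Let $p$ and $\hat p$ be the weights of $\tau=\{u,v\}$ just before and just after its deposit. The request is paid with probability at most $p\,\mathbb E\max\{\Theta_{u,\tau},\Theta_{v,\tau}\}\le(1+4/s)p$. Either $\hat p=0$ or the full amount $\lambda_\tau$ is deposited, and in both cases $p-\hat p\ge L\lambda_\tau\hat p$. Therefore $\lambda_\tau p\le(\lambda+1/L)(p-\hat p)$.

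Altogether, the expected cost is at most $(1+12/s)(1+\lambda+1/L)P+C$. It remains to substitute $L=\ln R+\ln\ln R+O(1)$. ∎

## 5. Lower Bounds

### 5.1 Deterministic Algorithms

We average over several offline solutions, a technique known from task systems and server problems [6, 14].

**Theorem 4.** *On any network with at least $b+2$ nodes, every deterministic algorithm has ratio at least $2b+1$. If the network is uniform, its ratio is also at least $b\,f(\lambda)$.*

*Proof.* Fix $b+1$ pairs at one node. The adversary picks one that the algorithm does not hold and requests it until the algorithm holds it. We call this a *run*, and the adversary repeats runs indefinitely. Every request is paid, so the online cost is unbounded. Every completed run also includes an addition, which we charge 1.

Each offline solution holds all of these pairs but one, its *hole*. Moving the hole costs 1.

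For the first bound, keep $2b+1$ solutions: one with its hole at the requested pair, and two for each other pair. Exactly one of them pays for each request. When a run on $e$ is followed by a run on $e'$, one solution moves its hole from $e'$ to $e$. The solutions together pay at most the online cost plus $C$.

For the second bound, keep $b$ solutions with distinct holes. A run of $m$ requests affects at most one of them. That solution either pays $m\lambda$ or first moves its hole to the one pair that is nobody's hole. It thus pays $\min\{1,m\lambda\}$. If the run is completed, the algorithm pays at least $1+m\lambda\ge f(\lambda)\min\{1,m\lambda\}$.

In both cases, the cheapest solution gives the claim. ∎

### 5.2 Randomized Algorithms

A *block* for $e$ consists of $\lceil4/\lambda_e\rceil+1$ consecutive requests to $e$. Paying for a whole block costs at least $4+\lambda_e$. By Yao's principle, it suffices to consider deterministic algorithms on long random sequences of blocks.

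**Theorem 5.** *For $b\ge3$, on any network with at least $2b+2$ nodes, every randomized algorithm has ratio at least*
$$\tfrac43\bigl(1+\min\{\lambda_{\min},2\}\bigr)\bigl(\ln b-\ln\ln b-O(1)\bigr).$$

*Proof.* We may assume that $b$ is large. Let $n=b+1$, and fix a complete bipartite graph $K_{n,n}$ on $2n$ nodes. Each block is for an independent, uniformly random edge of this graph. Put $\nu=\min\{\lambda_{\min},2\}$, and charge the algorithm $(2-\nu)/3$ per addition and $(1+\nu)/3$ per removal.

*Online cost.* Let $\Gamma$ be the set of edges of $K_{n,n}$ that are outside $M$ when a block starts. Every node has degree at least 1 in $\Gamma$. For $e\in\Gamma$, let $d(e)$ be the number of its endpoints of degree exactly 1. Such an endpoint is full, so adding $e$ requires $d(e)$ distinct removals. A block for $e\in\Gamma$ therefore costs at least
$$\nu+\frac{2-\nu}3+\frac{1+\nu}3\,d(e)=\frac{1+\nu}3\,\bigl(2+d(e)\bigr).$$
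This is at most 4, so the bound also holds if $e$ is never added. Moreover,
$$\sum_{e\in\Gamma}\bigl(2+d(e)\bigr)=\sum_v\bigl(\deg_\Gamma v+\mathbf 1\{\deg_\Gamma v=1\}\bigr)\ge4n .$$
The expected cost of a block is thus at least $4(1+\nu)/(3n)$.

*Offline cost.* Let $q=16(\ln n)/n$. Group the blocks into phases whose lengths are independent Poisson variables of mean $n^2\ln(1/q)$. In a phase, each edge remains unrequested independently with probability $q$.

As in [9], the unrequested edges very likely contain a perfect matching. If they do not, Hall's theorem gives nonempty sets on opposite sides, of total size $n+1$, with no unrequested edge between them. If the smaller set has size $i$, there are at most $2n^{2i}$ choices, each spanning at least $in/2$ edges. The failure probability is therefore at most
$$\sum_{i\ge1}2n^{2i}\exp(-qin/2)\le4n^{-6}.$$

The offline solution holds the complement of a perfect matching in $K_{n,n}$. Switching between two such sets costs at most $n$. In a successful phase, one switch makes all requests free. In a failed phase, it switches before every block so as to hold the requested edge. By the Cauchy–Schwarz inequality, failure adds $O(n\cdot n^2\ln n\cdot n^{-3})=O(\ln n)$ to the expected cost of a phase.

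The expected costs per phase are thus at least $\frac43(1+\nu)\,n\ln(1/q)$ online and at most $n+O(\ln n)$ offline. Their quotient gives the bound. ∎

In *connection caching* [7], a requested pair must be put into the $b$-matching before it is served. Additions cost 1, and there are no other costs. If all requests share a node, this is paging, whose randomized ratio is $H_b$ [10, 15].

**Corollary 1.** *On at least $2b+2$ nodes, the randomized ratio of connection caching lies between $(\frac43-o(1))\ln b$ and $(\frac74+o(1))\ln b$.*

*Proof.* For the lower bound, repeat the last proof with single requests as blocks and $\nu=0$.

For the upper bound, run TWIN, but continue each deposit until both credits of $\tau$ equal 1 and no drain is due. Then $\tau\in M$. The process ends, because each drain lasts a time bounded away from zero and consumes credit of pairs other than $\tau$. Lemma 1 remains valid for unlimited deposits, as the optimum holds $\tau$ while they are made. The bound now follows from (6), Lemma 4 and (2). ∎

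The last bound adapts Young's argument for paging with unequal cache sizes [18].

**Theorem 6.** *Let $2\le s\le b/3$ and $R=b/s$. On any network with at least $2b+2$ nodes, every randomized algorithm for $(b,b-s)$-matching has ratio at least $(1+\lambda_{\min})(\ln R-\ln\ln R-O(1))$.*

*Proof.* Let $j=\lceil s\ln R\rceil\le b$. Draw the blocks independently and uniformly from $b+j$ pairs at one node, and charge 1 per addition. The algorithm misses at least $j$ of the pairs, so a block has expected cost at least $(1+\lambda_{\min})j/(b+j)$, whatever the past.

End a phase once it contains $b-s$ distinct pairs. The offline solution switches to these pairs at the start of the phase, at cost at most $j+s$. The expected number of blocks in a phase is
$$\sum_{i=j+s+1}^{b+j}\frac{b+j}{i}\ge(b+j)\ln\frac{b+j+1}{j+s+1}\ge(b+j)\ln\frac{R}{\ln R+3}.$$
The theorem follows since $j/(j+s)\ge1-1/\ln R$. ∎

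## 6. Related Work

The closest works are [4] and [5], discussed in Section 1.1. For $(b,a)$-matching, [5] proves the upper bound $O((1+\lambda)\log(b/(b-a+1)))$ and a lower bound of the same order in $b$ and $a$. Theorems 3 and 6 determine its leading constant in the regime stated in Section 1.3.

Connection caching was introduced by Cohen, Kaplan and Zwick [7]. Running a paging algorithm at each node and keeping the pairs cached at both ends loses a factor of two, which gives $2H_b$. The same intersection rule appears in [5] and in Section 3.1. The optimal deterministic ratio for connection caching is $b$, even with varying connection costs; see Albers [1] and Koufogiannakis and Young [13]. That model has no option of routing a request without the link. Sadeh and Kaplan [17] require the links to be partitioned into $b$ matchings, and show that the ratio must then depend on the number of nodes.

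For a single cache of size $k$, Epstein, Imreh, Levin and Nagy-György [8] study requests that may be rejected for a penalty. They obtain the tight deterministic ratio $2k+1$ for paging with rejection. Their algorithms may fetch a page before paying. Theorems 1 and 4 show that, as $\lambda\to0$, the same constant survives capacity constraints at both endpoints.

Several of our tools are standard. Credits come from Landlord [19], and exponential weights from the primal-dual approach to weighted paging [2]. Ranking by keys with fixed random numbers is a form of following the perturbed leader [11], and is used to coordinate samples in sequential Poisson sampling [16]. To our knowledge, the two drain speeds, their financing through Lemma 6, and the separation in Theorem 5 are new.

The name "online $b$-matching" also denotes a bipartite assignment problem with arriving nodes and irrevocable decisions [12]. Its results do not apply here.

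## 7. Conclusion

On networks with at least $b+2$ nodes, the optimal deterministic ratio of online dynamic $b$-matching tends to $2b+1$ as $\lambda\to0$, the same value as for a single cache with rejection. For randomized algorithms on networks with at least $2b+2$ nodes, the second endpoint has a price: as $\lambda\to0$, the coefficient of $\ln b$ lies between $4/3$ and $7/4$. This price disappears with $s$ spare ports when $s\to\infty$ and $s=o(b)$.

The main open question is the exact randomized constant without spare ports. One possible route is to avoid the additions that TWIN makes during drains, which account for half the cost of fast pairs. It would also be useful to learn whether the drain rules have simple approximations that perform well on datacenter traces.
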